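# Preparation of Pure States via Cascaded Qubits: A Complete Classification for Decay Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly when a lossless cascade of qubits relaxes to a pure state, assuming that each qubit couples to vacuum fields through its lowering operator. The numbers of qubits and channels, the nonzero couplings and the local Hamiltonians are arbitrary. The steady state is always unique, and it is pure if and only if the driven qubits can be paired subject to three explicit conditions. For identically coupled and driven qubits, this proves that the known condition of opposite detunings is necessary at every size. For unequal decay rates, it gives further solutions. Every pure steady state is a product of ground states and clusters of even size, each needing only one channel. It is also shown that an added longitudinal coupling generates states arbitrarily close to the W state of any number of qubits.

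## I. INTRODUCTION

Reservoir engineering prepares a quantum state by making it the attractor of a master equation

$$
\dot\rho=K\rho+\rho K^\dagger+\sum_{\mu=1}^m L^\mu\rho L^{\mu\dagger},\qquad K=-iH-\tfrac12\sum_{\mu=1}^m L^{\mu\dagger}L^\mu . \tag{1}
$$

For distant subsystems, a natural architecture is the cascade [1], [2], in which $m$ fields visit the subsystems once, in a fixed order. Ma, Woolley, Petersen and Yamamoto [3], [4] showed that a cascade of $n$ linear oscillators with $n$ channels can generate any pure Gaussian state. They also observed that fewer channels sometimes suffice. Their result raises two questions outside the Gaussian setting: which pure states can a cascade generate, and what do additional channels contribute?

For qubits, the basic construction is due to Stannigel, Rabl and Zoller [5]. Two identically coupled and driven qubits with opposite detunings relax to a pure *dimer*, and a two-qubit unitary exchanges neighboring detunings. Hence the steady state is pure whenever the detunings cancel in pairs. Pichler, Ramos, Daley and Zoller [6] extended this sufficient condition to chiral networks, and treated necessity for two and four qubits with equal rates. Cascades of two and four qubits have since been realized [7], [8]. To our knowledge, no necessary and sufficient condition was known for general $n$, even for one channel and equal rates.

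This paper gives such a condition for every lossless cascade of qubits with *decay couplings*, meaning couplings proportional to the lowering operator. We also prove uniqueness of the steady state for all parameters. The classification contains solutions with unequal rates that the conditions of [5], [6] do not cover. It shows that additional channels produce no additional genuinely entangled pure states in this model. A second theorem shows that the restriction on the couplings matters.

The sufficiency proof uses the dimer and the exchange operation of [5]. The main work is the necessity proof, which extracts a removable qubit or pair from the three most highly excited components of a pure steady state.

*Notation:* For qubit $j$, let $\sigma_j^-=|0\rangle\langle1|$, $\sigma_j^+=|1\rangle\langle0|$, $\nu_j=\sigma_j^+\sigma_j^-$ and $s_j^z=\nu_j-\frac12$. The spin $s_j$ has components $(\sigma_j^+,s_j^z,\sigma_j^-)$. We write $\mathbf 1$ for the all-ones vector and $\{X,Y\}=XY+YX$. A pure state of at least two qubits is *genuinely entangled* if it is not a product across any bipartition.

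## II. PRELIMINARIES

This section collects the facts on steady states, cascades and spins that are used later.

### A. Steady States

A subspace is *invariant* if it is preserved by $K$ and by every $L^\mu$.

**Lemma 1** ([9], [10]). *For (1) in finite dimension:*

1. *The support of a steady state is invariant, and every nonzero invariant subspace supports a steady state. Thus the pure steady states are the common eigenvectors of $K$ and the $L^\mu$.*
2. *If the steady state is not unique, there are two steady states with orthogonal supports.*
3. *A unique steady state attracts every initial state.*

We say that the system *generates* a state if that state is its unique steady state.

### B. Cascades of Qubits

Let $G=G_n\lhd\cdots\lhd G_1$ have vacuum inputs, where $G_j=(I_m,L_j,H_j)$ in the SLH notation of [2], and

$$
L_j=c_j\sigma_j^-,\qquad H_j=\delta_j\nu_j+i(\Omega_j\sigma_j^+-\Omega_j^*\sigma_j^-). \tag{2}
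$$

Here $c_j\in\mathbb C^m\setminus\{0\}$, $\delta_j\in\mathbb R$ and $\Omega_j\in\mathbb C$. Define

$$
\gamma_j=|c_j|^2,\qquad \kappa_j=\tfrac12\gamma_j+i\delta_j,\qquad v_j=\Omega_jc_j .
$$

We call $\gamma_j$ the *rate* and $v_j$ the *label* of qubit $j$. The qubit is *driven* if $v_j\ne0$. A *class* consists of all driven qubits with a given label. Qubits $j,l$ are *orthogonal* if $c_j^\dagger c_l=0$.

The series product gives

$$
L=\sum_jL_j,\qquad K=\sum_j\left(-iH_j-\tfrac12L_j^\dagger L_j\right)-\sum_{j>l}L_j^\dagger L_l . \tag{3}
$$

Tracing out the last qubit gives the master equation of the first $n-1$ qubits [1].

### C. Spin Operators

Let $(J^+,J^z,J^-)$ be the total spin of a set of qubits. Vectors decompose by spin and by *weight*, the eigenvalue of $J^z$. Operators decompose in the same way under commutators. We use the following standard facts.

The operator $J^+$ is injective on vectors of negative weight, and its range is orthogonal to $\ker J^-$. If $\phi$ is a singlet, the map $X\mapsto X\phi$ preserves spin and weight. A *vector operator* is a triple transforming like $s_j$. For vector operators $A,B$, the spin-one parts satisfy

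$$
(A^zB^-)_1=-(A^-B^z)_1=\tfrac12(A^zB^--A^-B^z),\qquad [J^+,(A^zB^-)_1]=\tfrac12(A^-B^+-A^+B^-). \tag{4}
$$

## III. MAIN RESULT

An *admissible pairing* is a partition of the driven qubits into pairs $a<b$, with associated intervals $[a,b]$, such that:

- **(C1)** Each pair satisfies $v_a=v_b$, $\gamma_a=\gamma_b$ and $\delta_a=-\delta_b$.
- **(C2)** Every qubit in $[a,b]$ has label $v_a$ or is orthogonal to qubit $a$.
- **(C3)** If two distinct pairs have label $v$, all qubits of label $v$ in the intersection of their intervals have the same rate.

**Theorem 1.** *Every cascade of the form (2) has a unique steady state. This state is pure if and only if an admissible pairing exists.*

The proof also constructs the state. It has the following consequences.

**Corollary 1.** *Consider cascades of the form (2).*

1. *If all qubits have the same rate and the same nonzero label, the steady state is pure if and only if the qubits split into pairs with opposite detunings.*
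2. *A pure steady state is a tensor product of $|0\rangle$ for each undriven qubit and one state for each class. Each class has even size, and its state is generated by a one-channel cascade. In particular, no genuinely entangled pure state of an odd number of qubits is generated.*

We first prove uniqueness. We then describe two ways of shortening a cascade, and show that a pure steady state forces one of them to apply.

### A. Uniqueness

We use induction on $n$, the case $n=0$ being trivial. Let $M$ be the support of the steady state of the first $n-1$ qubits, and let $K',L'$ be their operators restricted to $M$. Every steady state of $G$ has this marginal, so it is supported in the invariant subspace $M\otimes\mathbb C^2$.

Choose $\beta\in\mathbb C^m$ with $\beta^\top c_n=\Omega_n^*$. Put $T'=K'+\beta^\top L'$, and let $T$ be the restriction of $K+\beta^\top L$ to $M\otimes\mathbb C^2$. For $x=x_0\otimes|0\rangle+x_1\otimes|1\rangle$,

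$$
(Tx)_0=T'x_0,\qquad (Tx)_1=(T'-\kappa_n)x_1+(\Omega_n-c_n^\dagger L')x_0,\qquad (Lx)_0=L'x_0+c_nx_1 .
$$

Let $z$ be an eigenvalue of $T'$ with largest real part, and let $d=\dim\ker(T'-z)$. Since $\operatorname{Re}\kappa_n>0$, no eigenvalue of $T$ has larger real part, and $\dim\ker(T-z)\le d$.

Let $W$ be the support of a steady state, and let $\chi\ne0$ be a left $z$-eigenvector of $T'$. Then $x\mapsto\chi x_0$ is a left $z$-eigenvector of $T$. Suppose that it vanishes on $W$. For $x\in W$, invariance gives $\chi L'x_0=-c_n\chi x_1$, and hence

$$
\chi(Tx)_1=(z-\kappa_n+\gamma_n)\chi x_1=(z+\kappa_n^*)\chi x_1 .
$$

As $z+\kappa_n^*$ is not an eigenvalue of $T$, also $\chi x_1=0$ on $W$. This is impossible, because the marginal has support $M$.

Thus $T|_W$ has $d$ independent left $z$-eigenvectors, and $\dim(W\cap\ker(T-z))\ge d$. Two such supports cannot be orthogonal. Lemma 1 gives uniqueness. ∎

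### B. Removing Qubits from a Cascade

The existence of common eigenvectors is unaffected by similarities and by adding a scalar to $K$. On each driven qubit, apply the diagonal similarity $\sigma_j^\pm\mapsto\Omega_j^{\mp1}\sigma_j^\pm$. Let $J$ be the total spin of the driven qubits, and let $L_u$ be the sum of $L_j$ over the undriven ones. Then

$$
\begin{gathered}
L=\sum_jv_j\sigma_j^-+L_u,\qquad K=J^++K_0+K_{-1},\\
K_0=-\sum_j\kappa_j\nu_j-\sum_{j>l}g_{jl}\sigma_j^+\sigma_l^-,\qquad K_{-1}=-\sum_j|\Omega_j|^2\sigma_j^- .
\end{gathered} \tag{5}
$$

The coefficient $g_{jl}$ is a nonzero multiple of $c_j^\dagger c_l$. For driven $l$, it equals $\gamma_jv_j^\dagger v_l/|v_j|^2$ if $j$ is driven, and $c_j^\dagger v_l$ otherwise.

In particular, $p$ qubits with label $v$, rate $\gamma$ and total spin $S$ have $L=vS^-$ and

$$
K=S^+-\frac{|v|^2}{\gamma}S^--\sum_{j=1}^p\kappa_j\nu_j-\gamma\sum_{j>l}\sigma_j^+\sigma_l^- . \tag{6}
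$$

The form (6) can also be reached when the first qubit has a different rate. Suppose qubit $j$ has label $v\neq0$ and is orthogonal to all earlier qubits. Conjugation by $e^{t\sigma_j^-}$ then changes only its local term:

$$
\sigma_j^+-\omega\sigma_j^--\kappa_j\nu_j\ \mapsto\ \sigma_j^+-(\omega+\kappa_jt+t^2)\sigma_j^--(\kappa_j+2t)\nu_j+t .
$$

Given $\gamma>0$, we can therefore replace $\omega=|v|^2/\gamma_j$ by $|v|^2/\gamma$. This replaces $\kappa_j$ by either root $\kappa_j'$ of

$$
\kappa_j'^2-4|v|^2/\gamma=\kappa_j^2-4|v|^2/\gamma_j . \tag{7}
$$

We choose a root with $\operatorname{Re}\kappa_j'\notin\{-\gamma/2,3\gamma/2\}$, and call this *retuning to rate $\gamma$*. If $\gamma=\gamma_j$, nothing changes. In a chain (6) with at most one retuned qubit,

$$
\kappa_j-\kappa_l\ne\pm\gamma\quad\text{for all }j,l. \tag{8}
$$

Consider the following two *removals*, stated in terms of the original parameters.

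- **(R1)** Delete an undriven qubit $k$ that is orthogonal to all earlier qubits.
- **(R2)** Delete two driven qubits $a<k$ satisfying (C1), provided that two conditions hold. Every qubit before $k$ has label $v_k$ or is orthogonal to $k$. All qubits of label $v_k$ up to $k$, except possibly the first, have rate $\gamma_k$.

**Lemma 2.** *Let $G'$ be obtained from $G$ by a removal. Then $G$ has a pure steady state if and only if $G'$ does.*

*Proof.* It suffices to find an injective linear map $\iota$ with $L\iota=\iota L'$ and $K\iota=\iota(K'+\text{scalar})$. Such a map sends common eigenvectors to common eigenvectors. Its range is invariant, so it supports the unique steady state of $G$. This gives the converse.

For (R1), let $\iota$ insert $|0\rangle$ at position $k$.

For (R2), consider the qubits of label $v=v_k$ up to $k$. They do not interact with the other qubits before $k$, and later qubits couple to them only through $vS^-$. It is thus enough to construct $\iota$ on these qubits. If $a$ is not the first of them, retune the first to rate $\gamma=\gamma_k$ in both cascades. Both chains now have the form (6).

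Since $\kappa_a+\kappa_k=\gamma$, the dimer

$$
D=\kappa_a|00\rangle+|10\rangle-|01\rangle
$$

is annihilated by both operators of the chain with parameters $(\kappa_a,\kappa_k)$. Hence $x\mapsto D\otimes x$ embeds the shorter chain in the chain with $\kappa_a,\kappa_k$ placed in front.

Let $P_j$ swap qubits $j$ and $j+1$. The operator

$$
\gamma+(\kappa_{j+1}-\kappa_j)P_j \tag{9}
$$

commutes with $\sigma_j^\pm+\sigma_{j+1}^\pm$. It intertwines (6) with the chain in which $\kappa_j$ and $\kappa_{j+1}$ are exchanged. Indeed, put $\Delta=\kappa_{j+1}-\kappa_j$. The only nontrivial check is on $|10\rangle,|01\rangle$, where

$$
\begin{bmatrix}\gamma&\Delta\\ \Delta&\gamma\end{bmatrix}\begin{bmatrix}\Delta/2&0\\-\gamma&-\Delta/2\end{bmatrix}=\begin{bmatrix}-\Delta/2&0\\-\gamma&\Delta/2\end{bmatrix}\begin{bmatrix}\gamma&\Delta\\ \Delta&\gamma\end{bmatrix}.
$$

By (8), these operators are invertible. Use them to move $\kappa_a,\kappa_k$ to their places, and undo the retuning. This gives $\iota$. ∎

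**Lemma 3.** *An admissible pairing exists if and only if successive removals lead to the empty cascade.*

*Proof.* Given an admissible pairing, let $k$ be the first qubit that is undriven or is a right endpoint. Each earlier qubit is the left endpoint of an interval containing $k$. By (C2), it has label $v_k$ or is orthogonal to $k$. If $k$ is undriven, (R1) applies.

Otherwise, let $j_1<\dots<j_p=k$ be the qubits of label $v_k$ up to $k$. If $p\ge3$, the intervals starting at $j_1$ and $j_2$ both contain $[j_2,k]$. So (C3) gives the rate condition of (R2), which is automatic for $p=2$. We remove $k$ and its partner. In both cases the remaining pairing is admissible, and we continue by induction.

Conversely, suppose $G'$ has an admissible pairing. Undoing (R1) preserves admissibility, because an interval containing $k$ starts at a qubit orthogonal to $k$. When undoing (R2), add the pair $a<k$. It satisfies (C1) and (C2). An old interval containing $a$ or $k$ starts before $k$, so it still satisfies (C2).

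For (C3), only intersections of label $v_k$ that start before $k$ need checking. Such an intersection starts at a member of the class other than the first, which has rate $\gamma_k$. If it involves the new interval, it ends by $k$, and the rate condition of (R2) applies. Otherwise its old class members all have rate $\gamma_k$, by (C3) for $G'$, and so do $a$ and $k$. ∎

### C. A Pure Steady State Forces a Removal

**Lemma 4.** *If $n\ge1$ and $G$ has a pure steady state, then (R1) or (R2) applies.*

*Proof.* Work with (5). The state satisfies $K\psi=\lambda\psi$, and $L\psi=0$ because each $L^\mu$ is nilpotent. Write $\psi=\phi+\phi_1+\phi_2+\cdots$, where $\phi\ne0$ has the largest number of excitations and $\phi_r$ has $r$ fewer. Then

$$
J^+\phi=0,\qquad L\phi=L\phi_1=0, \tag{10}
$$

$$
J^+\phi_1=(\lambda-K_0)\phi, \tag{11}
$$

$$
J^+\phi_2=(\lambda-K_0)\phi_1-K_{-1}\phi . \tag{12}
$$

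*Step 1: The leading component.* Let $J_w$ be the total spin of the class with label $w$. The operators annihilating $\phi$ form a Lie algebra. It contains $J^+$, $L^\mu$ and $\frac12[J^+,L^\mu]=\sum_ww^\mu J_w^z$. Under commutation with these last operators, $J_w^+$, $J_w^-$ and $L_u^\mu$ have joint eigenvalues $w$, $-w$ and $0$. Separating the eigencomponents of $J^+$ and of $L^\mu$ gives

$$
J_w^\pm\phi=0\ \text{ for all }w,\qquad L_u\phi=0 .
$$

Thus $\phi$ is a singlet for every class.

Projecting (11) onto the common singlets gives $(C+K_u-\lambda)\phi=0$. Here $K_u$ is the operator $K$ of the undriven qubits alone, and

$$
C=\text{scalar}-\tfrac23\sum_{j>l,\ v_j=v_l\ne0}\gamma_j\,s_j\cdot s_l
$$

is diagonalizable. Expand $\phi$ in a basis of singlet eigenvectors of $C$. Each nonzero coefficient is an eigenvector of $K_u$ with a definite excitation number, annihilated by $L_u$. Its eigenvalue has zero real part, because $K_u+K_u^\dagger=-L_u^\dagger L_u$. On each sector with excitations, however, $K_u$ is triangular with diagonal entries of negative real part. Hence no undriven qubit is excited in $\phi$.

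For undriven $j$, the part of the right side of (11) in which $j$ is excited is $\sigma_j^+\sum_{l<j}c_j^\dagger v_l\sigma_l^-\phi$. It lies both in $\ker J^-$ and in the range of $J^+$. Therefore

$$
\sum_{l<j}c_j^\dagger v_l\,\sigma_l^-\phi=0 . \tag{13}
$$

The parts of $\phi_1$ with an excited undriven qubit are consequently annihilated by $J^+$. They have negative weight, so they vanish.

*Step 2: Choice of a cut.* Let $k$ be the least index such that no basis vector occurring in $\phi$ has all of the qubits $1,\dots,k$ excited. It exists because $L\phi=0$. The qubits before $k$ are driven.

Suppose $k$ is undriven. Take $j=k$ in (13), and consider the part with $k-2$ excitations among the first $k-1$ qubits. It gives $c_k^\dagger v_l=0$ for all $l<k$, so (R1) applies. From now on $k$ is driven, with label $v$.

Project every undriven qubit onto $|0\rangle$ and discard it. By Step 1, (10)–(12) remain valid. Next add $\sum_{j>k}\gamma_j|v_j|^{-2}\sigma_j^+v_j^\dagger L$ to $K_0$. By (10), the equations again remain valid. The added operator cancels all terms joining the first $k$ qubits to the rest. Thus $K_0$ becomes the sum of an unchanged upstream operator and a downstream operator. Both are linear combinations of terms $\sigma_j^+\sigma_l^-$.

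Let $M$ be the support of $\phi$ on the first $k$ qubits, and let $\mathcal A$ be the algebra of upstream operators preserving $M$. For $X$ upstream and $X'$ downstream,

$$
(X+X')\phi\in\mathbb C\phi\quad\Longrightarrow\quad X\in\mathcal A . \tag{14}
$$

In particular, the upstream class spins lie in $\mathcal A$. So $M$ is the sum of its joint weight spaces, and $\mathcal A$ contains the spin representation generated by any of its elements.

On the first $k$ qubits, write $|F\rangle=|1\cdots1\rangle$ and call $|j\rangle=\sigma_j^-|F\rangle$ a *one-hole* vector. Put

$$
I=\{j\le k:v_j=v\},\qquad U=\Big\{u\in\mathbb C^I:\sum_{j\in I}u_j|j\rangle\in M\Big\}.
$$

We identify $u$ with $\sum u_j|j\rangle$. By the choice of $k$, we have $|F\rangle\perp M$, and some $u\in U$ has $u_k\ne0$. Applying the raising operator shows that $\mathbf 1^\top u=0$ on $U$. In particular, $|I|\ge2$.

If the first qubit of $I$ is orthogonal to all earlier qubits, retune it to the rate of the second. We use $\gamma_j,\kappa_j$ for its new parameters. This preserves $\phi$, the form of the operators, and (10)–(12).

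*Step 3: Consequences of (11).* Let $P_{ww'}$ collect the terms $\sigma_j^+\sigma_l^-$ of $K_0$ with $v_j=w$ and $v_l=w'$. For $w\ne w'$, consider the part of $\phi_1$ with spin one for these two classes and spin zero for the others. It equals $x+y$, with weights $(0,-1)$ and $(-1,0)$. Equations (10) and (11) give

$$
J_w^+x=-P_{ww'}\phi,\qquad J_{w'}^+x+J_w^+y=0,\qquad wJ_w^-x+w'J_{w'}^-y=0 .
$$

Applying $J_w^-J_{w'}^-$ to the second equation gives $J_w^-x+J_{w'}^-y=0$. Since $w\ne w'$, the third gives $J_w^-x=0$. Hence $x=0$ and $P_{ww'}\phi=0$.

The part of $\phi_1$ with spin two for class $v$ and spin zero for the others has weight $-1$. It is annihilated by $J_v^-$, so it vanishes. Thus the spin-two part of $P_{vv}$ annihilates $\phi$. Finally, $\phi$ is an eigenvector of the part of $K_0$ that has spin zero for all classes.

Apply (14), and pass to the $zz$ components of these spin representations. Then $\mathcal A$ contains the following operators, with all sums restricted to $l<j\le k$:

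$$
\sum_{v_j=w,\,v_l=w'}\gamma_js_j^zs_l^z\quad(w\ne w',\ w^\dagger w'\ne0),\qquad \sum_{j,l\in I}\gamma_j(3s_j^zs_l^z-s_j\cdot s_l),\qquad \sum_{v_j=v_l}\gamma_j\,s_j\cdot s_l .
$$

In the last operator, classes other than $v$ act on $U$ as scalars. Evaluating on one-hole vectors, we find that $U$ is invariant under the matrix

$$
R_{jl}=\gamma_{\max(j,l)}\ \ (j\ne l),\qquad R_{jj}=0 .
$$

It is also invariant under the diagonal matrices with entries

$$
q_j=\sum_{l\in I}R_{jl},\qquad q_j^w=\gamma_j\,\#\{l<j:v_l=w\},\qquad \tilde q_j^{\,w}=\sum_{j<l\le k,\ v_l=w}\gamma_l , \tag{15}
$$

where $w\ne v$ and $w^\dagger v\ne0$.

*Step 4: Blocks.* Join consecutive members $j<j'$ of $I$ if they have equal rates and all qubits between them are orthogonal to them. This divides $I$ into *blocks*. The matrices $R$ and (15) commute with permutations inside blocks.

Any two adjacent blocks are distinguished by one of the matrices (15). To see this, let $j<j'$ be their neighboring endpoints, with $j$ the $r$th member of $I$. If a nonorthogonal qubit lies between them, use $\tilde q^{\,w}$. Otherwise their rates differ, and

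$$
q_j-q_{j'}=(r-1)(\gamma_j-\gamma_{j'})
$$

settles the case $r\ge2$. If $r=1$, then $j$ was not retuned. So a nonorthogonal qubit precedes it, and we use $q^w$.

We claim that *every $u\in U$ has zero sum on each block*. Otherwise, averaging over blocks maps $U$ onto a nonzero space $\bar U$ of zero-sum vectors, invariant under $R$ and (15). Choose $0\ne u\in\bar U$ whose last nonzero block $B$ is as early as possible. This $u$ is unique up to a scalar. For $j$ after $B$, we have $(Ru)_j=\gamma_j\mathbf 1^\top u=0$. Hence $u$ is an eigenvector of $R$, and likewise of all the matrices (15).

As $u$ has zero sum, it is nonzero on an earlier block. Each $\tilde q^{\,w}$ takes the same value there as on $B$, so no nonorthogonal qubit of another class lies between them. The block $B'$ immediately before $B$ therefore has rate $\gamma_{B'}\ne\gamma_B$. Moreover, $u$ vanishes on $B'$, because (15) distinguishes $B'$ from $B$. But for $j\in B'$,

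$$
(Ru)_j=(\gamma_B-\gamma_{B'})\sum_{l\in B}u_l\ne0 .
$$

This contradiction proves the claim.

*Step 5: A consequence of (12).* For a block $B$ with rate $\gamma$ and total spin $S$, number its qubits $1,\dots,p$ and put $E_{jl}=\operatorname{sgn}(j-l)$. Define the vector operator

$$
Y^z=-\sum_j\kappa_js_j^z-\frac\gamma2\sum_{j>l}(\sigma_j^+\sigma_l^--\sigma_j^-\sigma_l^+),\qquad Y^\pm=-\sum_j\sigma_j^\pm\Big(\kappa_j\mp\gamma\sum_lE_{jl}s_l^z\Big).
$$

Also put $\Lambda=\gamma|v|^{-2}\sum_l(v^\dagger v_l)s_l$, where this sum runs over all qubits before $B$. We add a subscript $B$ when needed. Up to a scalar, $K_0$ contains the terms

$$
Y^z-\tfrac\gamma2(S^+S^--S^z)-S^+\Lambda^- .
$$

Its other terms involve $B$ only through $S^-$.

Call an upstream operator *symmetric* if it commutes with permutations inside blocks. The upstream parts of $K_{-1}$ and of $K_s=K_0-\sum_BY_B^z$ are symmetric.

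If $X$ lowers the excitation number by one, conjugation by $e^X$ preserves $\phi$ and the form of (11), (12). It makes the replacements

$$
K_0\mapsto K_0+[X,J^+],\qquad K_{-1}\mapsto K_{-1}+[X,K_0]+\tfrac12[X,[X,J^+]] .
$$

Take $X=\frac12\sum_BY_B^-$, and use $[Y^-,S^+]=-2Y^z$, $[Y^-,S^z]=Y^-$ and $[Y^-,S^-]=0$. Then $K_0$ becomes $K_s$, and $K_{-1}$ gains $\sum_BZ_B$, where

$$
Z_B=\tfrac14[Y^-,Y^z]+\tfrac\gamma4\{Y^z,S^-\}+Y^z\Lambda^- .
$$

For the rest of this step, spin refers to the total spin $J$. Since $K_s$ has weight zero, we can write $K_s=C'+[J^+,X']$, with $C'$ of spin zero and $X'$ of weight $-1$. We do this separately among symmetric upstream operators and among downstream operators. Conjugation by $e^{X'}$ replaces $K_s$ by $C'$. It adds only symmetric and downstream terms to $K_{-1}$.

Now the right side of (11) is a singlet in the range of $J^+$. It therefore vanishes, and $\phi_1=0$. The vector $\phi_2$ has weight $-2$, so it has no spin-one part. By (12), the spin-one part of the new $K_{-1}$ annihilates $\phi$. Take its commutator with $J^+$ and use (4) and (14). We obtain $\Theta=\Theta_s+\sum_B\Theta_B\in\mathcal A$, where $\Theta_s$ is symmetric of weight zero and

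$$
\Theta_B=\tfrac14[Y^+,Y^-]+\tfrac\gamma8\big(\{Y^-,S^+\}-\{Y^+,S^-\}\big)+\tfrac12(Y^-\Lambda^+-Y^+\Lambda^-). \tag{16}
$$

*Step 6: The action of $\Theta$ on $U$.* For a block $B$, define the $p\times p$ matrices

$$
A=\operatorname{diag}(\kappa_j)+\tfrac\gamma2E,\qquad N=A-\tfrac\gamma2\mathbf 1\mathbf 1^\top .
$$

Thus $N$ is upper triangular, with diagonal entries $\kappa_j-\gamma/2$ and all entries above the diagonal equal to $-\gamma$.

Put $\tau_j=j-(p+1)/2$ and $\alpha_j^\pm=\kappa_j\mp\gamma\tau_j$. The formula for $Y^\pm$ gives, for $j\ne l$,

$$
\begin{aligned}
\langle j|[Y^+,Y^-]|l\rangle&=(\alpha_j^--\gamma E_{jl})(\alpha_l^+-\gamma E_{jl})-\alpha_j^-\alpha_l^+\\
&=\gamma^2-\gamma E_{jl}(\kappa_j+\kappa_l)-\gamma^2|j-l| .
\end{aligned}
$$

Since $\sum_j\tau_jE_{jl}=(p^2-1)/4-\tau_l^2$, the diagonal entries are

$$
\langle l|[Y^+,Y^-]|l\rangle=\sum_{j\ne l}\big(\kappa_j^2-\gamma^2(\tau_j-E_{jl})^2\big)-(\kappa_l^2-\gamma^2\tau_l^2)=\text{const}-2\kappa_l^2 .
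$$

Also $(E^2)_{jl}=2|j-l|-p$ for $j\ne l$, and $(E^2)_{ll}=1-p$. On one-hole vectors of $B$, the commutator $[Y^+,Y^-]$ is therefore $-2A^2$ plus multiples of the identity and of $\mathbf 1\mathbf 1^\top$.

Let $u$ be supported on $B$ with zero sum, and put $y=\mathbf 1^\top Nu=\sum_l\alpha_l^+u_l$. Then $S^+u=0$ and $Y^+u=-y|F\rangle$. Using $[S^+,Y^-]=[Y^+,S^-]=2Y^z$, we get

$$
\big(\{Y^-,S^+\}-\{Y^+,S^-\}\big)u=-2S^-Y^+u=2y\mathbf 1,\qquad N^2u=A^2u-\tfrac\gamma2y\mathbf 1 .
$$

Hence $\Theta_Bu=(\text{scalar}-\frac12N^2)u+\frac12y\Lambda^-|F\rangle$.

For $B'\ne B$, both $Y_{B'}^+$ and $\Lambda_{B'}^+$ annihilate $u$, so $\Theta_{B'}$ acts on such vectors as a scalar. So does $\Theta_s$, by Schur's lemma: the zero-sum representation of the permutations of $B$ occurs only once among one-hole vectors. By Step 4, every $u\in U$ is a sum of zero-sum block components $u_B$. Thus there are scalars $\theta_B$ with

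$$
\Theta u=\sum_B\Big[\big(\theta_B-\tfrac12N_B^2\big)u_B+\tfrac12(\mathbf 1^\top N_Bu_B)\,\Lambda_B^-|F\rangle\Big]. \tag{17}
$$

The part of (17) in each class lies in $M$, so it has zero sum. The part in class $v$ lies in $U$.

We also note that *no eigenvector of $N_B$ has zero sum*. If one did, let $a<b$ be its first and last nonzero positions. Rows $a$ and $b$ would give the eigenvalue as $\kappa_a+\gamma/2$ and as $\kappa_b-\gamma/2$, contrary to (8).

*Step 7: Finding the pair.* Let $B$ be the last block, which contains $k$, and write $N=N_B$. By (17), the nonzero space $V=\{u_B:u\in U\}$ is invariant under $N^2$. It consists of zero-sum vectors.

Suppose some qubit before $B$ is not orthogonal to $k$, and let $j$ be the last such qubit. We show that $\mathbf 1^\top Nu_B=0$ for every $u\in U$.

- If $j\in I$, it belongs to the preceding block $B'$. Apply to $u$ a polynomial in a matrix (15) that equals one on $B$ and zero on $B'$. For the resulting vector, the $B'$ part of (17) is $\frac12\gamma_B(\mathbf 1^\top Nu_B)\mathbf 1$. Its sum must vanish by Step 4.
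- If $v_j=w\ne v$, then $\tilde q^{\,w}$ vanishes on $B$ and is positive on all earlier blocks. Hence $u_B\in U$. The class-$w$ part of $\Theta u_B$ has equal entries, each a nonzero multiple of $\mathbf 1^\top Nu_B$. Their sum must vanish.

It follows that $V+NV$ is a nonzero $N$-invariant space of zero-sum vectors. This contradicts the last observation of Step 6.

Therefore $I=B$, and every other qubit before $k$ is orthogonal to $k$. Choose an eigenvector $u\in V$ of $N^2$. It is not an eigenvector of $N$. So $\operatorname{span}\{u,Nu\}$ is an invariant plane on which $N$ has trace zero. Two diagonal entries of $N$ consequently sum to zero. That is, $\kappa_a=\kappa_b^*$ for some $a<b$ in $I$.

Only $a$ can have been retuned. In terms of the original parameters, (7) gives

$$
f(\gamma_a,\delta_a)=f(\gamma_b,-\delta_b),\qquad f(\gamma,\delta)=(\gamma/2+i\delta)^2-4|v|^2/\gamma .
$$

The map $f$ is injective for $\gamma>0$. Indeed, at fixed imaginary part $h=\gamma\delta$, its real part $\gamma^2/4-h^2/\gamma^2-4|v|^2/\gamma$ is strictly increasing in $\gamma$. Hence $a,b$ satisfy (C1), and (R2) applies to them. ∎

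*Proof of Theorem 1.* Uniqueness was proved in Section III-A. By Lemmas 2 and 4 and induction, the steady state is pure exactly when removals lead to the empty cascade. Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* In the first statement, (C2) and (C3) are automatic. For the second, the steady state is obtained by composing the maps $\iota$ of Lemma 2. Each map either inserts an undriven $|0\rangle$, or acts within one class and adds two qubits to it. The cascade formed by a single class admits the same removals with the same maps, so it generates the corresponding factor. Its coupling vectors are parallel, so it needs only one channel. ∎

**Remark 1.** The operator (9) is Yang's $R$-matrix [11]. For physical parameters it is proportional to the exchange unitary of [5], whereas retuning requires its nonunitary form. The operator $Y$ is a level-one Yangian generator [12]. No representation theory of Yangians is used above.

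### D. Longitudinal Couplings

The obstruction in Corollary 1 disappears if the couplings may also contain $\nu_j$. As in [3], the next construction uses $n$ channels and no direct interactions. Dissipative preparation of W states in other architectures is studied in [13], [14].

**Theorem 2.** *Let $|W\rangle=\sum_jw_j\sigma_j^+|0\cdots0\rangle$ with $|w|=1$, and let $\varepsilon>0$. The normalization of $\psi=\varepsilon|0\cdots0\rangle+|W\rangle$ is generated by a lossless cascade of $n$ qubits with $n$ channels, whose couplings are linear combinations of $\sigma_j^-$ and $\nu_j$.*

*Proof.* By local phase rotations, assume $w_j\ge0$. With $e_j$ the standard basis of $\mathbb C^n$, set

$$
L_j=\varepsilon e_j\sigma_j^-+w\,\nu_j,\qquad H_j=\tfrac{i\varepsilon}2w_j(\sigma_j^+-\sigma_j^-). \tag{18}
$$

Then $L^\mu=\varepsilon\sigma_\mu^-+w_\mu\sum_j\nu_j$, and (3) gives

$$
K=\sum_j\Big[\tfrac\varepsilon2w_j(\sigma_j^+-\sigma_j^-)-\tfrac{1+\varepsilon^2}2\nu_j\Big]-\sum_{j>l}\big(\varepsilon w_j\sigma_j^+\nu_l+\varepsilon w_l\nu_j\sigma_l^-+\nu_j\nu_l\big).
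$$

Write $|0\rangle$ for $|0\cdots0\rangle$. The terms of $K|W\rangle$ with two excitations cancel, and

$$
K|0\rangle=\tfrac\varepsilon2|W\rangle,\qquad K|W\rangle=-\tfrac\varepsilon2|0\rangle-\tfrac{1+\varepsilon^2}2|W\rangle,\qquad L^\mu|0\rangle=0,\qquad L^\mu|W\rangle=w_\mu\psi .
$$

Thus $K\psi=-\psi/2$ and $L^\mu\psi=w_\mu\psi$, so $\psi$ is steady.

A nonzero invariant subspace is preserved by the commuting nilpotent operators $\sum_j\beta_j\sigma_j^-$ with $\beta^\top w=0$. It therefore meets their common kernel. Identify states with polynomials of degree at most one in each variable $z_j$, so that $\sigma_j^-=\partial/\partial z_j$. The kernel consists of such polynomials that depend only on $w^\top z$. It is thus $\operatorname{span}\{|0\rangle,|W\rangle\}$.

By the four displayed identities, every nonzero invariant subspace contains $\psi$. Lemma 1 gives uniqueness. ∎

## IV. ILLUSTRATIVE EXAMPLES

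We give one realization for each theorem.

**Realization 1.** Take one channel and four qubits, with

$$
(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(2,4,4,2),\qquad c_j=\sqrt{\gamma_j},\qquad \Omega_j=1/\sqrt{\gamma_j},\qquad \delta_j=0 .
$$

All labels equal one, and the pairing $\{1,4\},\{2,3\}$ is admissible. With $x_j=\Omega_j\sigma_j^+$, the steady state is proportional to

$$
\big[3+4(x_1-x_4)-7(x_2-x_3)-(x_1x_2+x_3x_4)+5(x_1x_3+x_2x_4)-4(x_1x_4+x_2x_3)\big]|0000\rangle .
$$

Substitution in (3) confirms that $K$ and $L$ annihilate this vector. All six quadratic monomials occur, so the polynomial has no factorization into disjoint sets of variables. The state is therefore genuinely entangled.

More generally, an outer pair may enclose any number of successive adjacent pairs with the same label. Each pair may have its own rate and its own opposite detunings. Condition (C3) sets the limit of this freedom. For one channel and a common nonzero label, the rates $(2,4,2,4)$ give a mixed state for all detunings, and so do the rates $(2,4,6,6,4,2)$.

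**Realization 2.** For $\varepsilon>0$, the state

$$
\varepsilon|000\rangle+\tfrac1{\sqrt3}\big(|100\rangle+|010\rangle+|001\rangle\big)
$$

is genuinely entangled. By Corollary 1, no three-qubit cascade with decay couplings generates it, however many channels are used. The cascade (18) generates it with three channels. Its fidelity with the W state is $1/(1+\varepsilon^2)$.

**Remark 2.** Irfan et al. [7] found that the relation $\gamma_1|\Omega_1|^2=\gamma_2|\Omega_2|^2$ improves the entanglement of two qubits with mismatched rates. In our notation it reads $|v_1|=|v_2|$. By Theorem 1, two such driven qubits never reach an exactly pure state. Realization 1 shows that the same scaling of the drives does give one for four qubits.

## V. CONCLUSIONS

For lossless cascades of qubits with decay couplings and vacuum inputs, we have proved that the steady state is unique and determined exactly when it is pure. Every pure steady state is built from ground states and dimers by exchanges and retunings. Retuning yields solutions with unequal rates, while additional channels only allow independent clusters to be interleaved. Longitudinal couplings reach further states, including arbitrarily good approximations of W states. A classification for general local couplings, and for nodes with more than two levels, is not given here.

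## REFERENCES

[1] C. W. Gardiner, *Phys. Rev. Lett.* 70, 2269, 1993; H. J. Carmichael, *Phys. Rev. Lett.* 70, 2273, 1993.

[2] J. Gough and M. R. James, "The series product and its application to quantum feedforward and feedback networks," *IEEE Trans. Autom. Control* 54, 2530, 2009.

[3] S. Ma, M. J. Woolley, I. R. Petersen and N. Yamamoto, "Preparation of pure Gaussian states via cascaded quantum systems," arXiv:1408.2290.

[4] S. Ma, M. J. Woolley, I. R. Petersen and N. Yamamoto, "Cascade and locally dissipative realizations of linear quantum systems for pure Gaussian state covariance assignment," arXiv:1604.03182.

[5] K. Stannigel, P. Rabl and P. Zoller, "Driven-dissipative preparation of entangled states in cascaded quantum-optical networks," *New J. Phys.* 14, 063014, 2012.

[6] H. Pichler, T. Ramos, A. J. Daley and P. Zoller, "Quantum optics of chiral spin networks," *Phys. Rev. A* 91, 042116, 2015.

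[7] A. Irfan et al., "Autonomous stabilization of remote entanglement in a cascaded quantum network," arXiv:2509.11872.

[8] F. Yang, P. S. Shah, C. Joshi and M. Mirhosseini, "Many-body quantum optics in a cascaded chiral network," arXiv:2607.05760.

[9] B. Baumgartner and H. Narnhofer, "Analysis of quantum semigroups with GKS–Lindblad generators: II. General," *J. Phys. A* 41, 395303, 2008.

[10] S. G. Schirmer and X. Wang, "Stabilizing open quantum systems by Markovian reservoir engineering," *Phys. Rev. A* 81, 062306, 2010.

[11] C. N. Yang, "Some exact results for the many-body problem in one dimension with repulsive delta-function interaction," *Phys. Rev. Lett.* 19, 1312, 1967.

[12] V. G. Drinfeld, "Hopf algebras and the quantum Yang–Baxter equation," *Soviet Math. Dokl.* 32, 254, 1985.

[13] F. Ticozzi and L. Viola, "Steady-state entanglement by engineered quasi-local Markovian dissipation," arXiv:1304.4270.

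[14] E. Doucet, L. C. G. Govia and A. Kamal, "Scalable entanglement stabilization with modular reservoir engineering," arXiv:2301.05725.
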